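\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}_H}
\DeclareMathOperator*{\argmin}{argmin}

\title{\Large\bf Regret Bounds for Server Location in Spatial Queues:\\
Short Proofs by Counting Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hua, Swersey, Xing and Zhang give regret bounds for two Bayesian optimization methods that locate servers in a hypercube queue. We prove both bounds by tracking how often each configuration is evaluated. For Thompson sampling with a horseshoe prior, we replace high-dimensional posterior contraction by the strong law of large numbers and an extremal argument. The proof yields the stated bound, and it also shows that the compatibility assumption behind that bound can hold only for a constant objective. For the Gaussian process method, we replace the information-gain analysis by one inequality at the last visit to each trust-region center. This improves the factor $\mathcal O(2^N\log V)$ to $\mathcal O\bigl(\binom Np\bigr)$. As in the original proof, the global process is trained on the centers, and we show that training it on local optima instead can give linear regret.
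\end{abstract}

\section{Introduction}

The hypercube model of \citet{larson} computes the mean response time of an emergency service system once the positions of its units are known. Choosing those positions is a hard combinatorial problem. \citet{hua} attack it with two Bayesian optimization methods: SparBL, which uses a sparse linear surrogate, and GP-$p$M, which uses a Gaussian process. Their main theoretical result is that both have sublinear regret (Theorems 10 and 15 of their paper).

Their argument for SparBL imports a posterior contraction theorem for shrinkage priors and applies it to an adaptively chosen design. Their argument for GP-$p$M passes through Gaussian entropies, the chain rule for information gain, and an induction on the dimension of the kernel. Neither apparatus is needed, because both methods choose repeatedly from one finite set. We make three contributions.

\begin{itemize}
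\item[(i).] We prove the $\mathcal O(s_0\sqrt{T\log D})$ bound for SparBL (Theorem~\ref{thm:linear}). The idea is to examine the worst configuration that is evaluated a positive fraction of the time. We use only that the posterior after one observation is proper and has full support. The argument shows that the hypotheses force the objective to be constant. Thus the bound is true as stated, but it gives no guarantee for a nontrivial location problem.

\item[(ii).] We prove the bound for GP-$p$M in a sharper form (Theorem~\ref{thm:gp}). The proof uses no entropy or determinant, and the kernel enters only through its diagonal. It also gives logarithmic cumulative regret on each instance.

\item[(iii).] We identify the restart rule to which this second bound applies. The proof of \citet{hua} trains the global process on the centers of the trust regions, whereas their pseudocode trains it on the best point found in each region. We analyze the first rule. Example~\ref{ex:stuck} shows that the bound can fail under the second.
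\end{itemize}

We discuss earlier work in \S\ref{sec:lit} and fix notation in \S\ref{sec:model}. The two methods and their guarantees occupy \S\ref{sec:linear} and \S\ref{sec:gp}, and \S\ref{sec:end} concludes. Complete proofs follow in the supplement.

\section{Literature Review}\label{sec:lit}

\subsection{Sparse Linear Bandits}

SparBL builds on the quadratic surrogate of \citet{baptista} and the horseshoe prior of \citet{carvalho}. Its analysis in \citet{hua} combines the fixed-design contraction theory of \citet{song} with a compatibility condition of the kind established by \citet{chakraborty}. In the latter work, fresh random contexts keep the design well conditioned. With a fixed action set, regret and the growth of the design matrix constrain each other \citep{lattimore,banerjee}. Theorem~\ref{thm:linear} is an extreme case of this tension.

\subsection{Posterior Consistency}

Our only lemma is a consistency statement, proved by the classical likelihood comparison of \citet{schwartz} and \citet{berk}. Its closest predecessor is Theorem~1 of \citet{esponda}, who measure the fit of a parameter using the empirical frequencies of the actions. They assume compact parameter and outcome spaces, so we give a direct proof for the Gaussian model. The step specific to this paper is the extremal argument that combines consistency with compatibility.

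\subsection{Bayesian Optimization}

The restart scheme of GP-$p$M and its $\mathcal O(2^N\log V)$ information-gain estimate follow \citet{wan}, who rely in turn on \citet{srinivas}. We keep the two opening steps of \citet[Lemmas 5.1 and 5.2]{srinivas}, namely a union bound and the confidence-bound comparison. We replace the rest by the visit counting familiar from finite-armed bandits \citep{auer,russo}. The variance estimate that permits this under a correlated prior appears, in a slightly different form, in \citet[Lemma 7]{srivastava}. These ingredients are known, and our point is that they suffice.

\section{Model}\label{sec:model}

There are $N$ sites and $p$ units. The feasible configurations form the set
\[
\cS=\Bigl\{x\in\{0,1\}^N:\sum_i x_i=p\Bigr\},\qquad K:=|\cS|=\binom Np .
\]
Let $f(x)$ be the mean response time of $x$. Write $\OPT=\min_{\cS}f$ and $\Delta(x)=f(x)-\OPT$. The queueing formulas that define $f$ play no role in the regret bounds.

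As in both regret proofs of \citet{hua}, evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. We may draw the noise for the successive evaluations of each $x$ from an i.i.d.\ sequence attached to $x$, since this does not change the law of a run. Each method begins with a finite, nonempty random sample of configurations.

\section{Parametric Surrogate: Sparse Bayesian Linear Model}\label{sec:linear}

\subsection{An Overview of SparBL}

Let $\phi(x)\in\{0,1\}^D$ list the constant $1$, the coordinates $x_i$, and the products $x_ix_j$ for $i<j$, so that $D=1+N+\binom N2$. Put $f_\alpha(x)=\phi(x)^\top\alpha$, and let $e_0$ be the unit vector of the intercept. The analysis takes $f=f_{\alpha^*}$ for a fixed unknown vector $\alpha^*$.

The method models the noise as $\mathcal N(0,\nu^2)$ and gives $\nu>0$ the improper prior density $1/\nu$. It sets $\alpha=\nu h$, where $h$ is independent of $\nu$ and has the horseshoe law. That is, $h_j=\tau\lambda_jz_j$, with $\tau,\lambda_j$ half-Cauchy, $z_j$ standard normal, and all of these independent.

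Number the evaluations $(x_0,y_0),(x_1,y_1),\dots$, and let $\Pi_t$ be the posterior of $(\alpha,\nu)$ after evaluation $t$. Once the initial sample is complete, SparBL draws $\alpha_t$ from $\Pi_t$ and evaluates
\begin{equation}\label{eq:ts}
x_{t+1}\in\argmin_{x\in\cS}f_{\alpha_t}(x).
\end{equation}
Sampling and minimization are exact, as in the original analysis. The cumulative regret is $R_T=\sum_{t=1}^T\Delta(x_t)$, and $\Phi_t$ is the matrix with rows $\phi(x_1)^\top,\dots,\phi(x_t)^\top$. Including or omitting the initial sample in these two definitions does not affect the proof.

\subsection{Theoretical Results}

The hypotheses are those of \citet{hua}.

\begin{assumption}[Boundedness]\label{as:bounded}
The support $J$ of $\alpha^*$ has $s_0$ elements, and $\|\alpha^*\|_1\le W$.
\end{assumption}

\begin{assumption}[Compatibility]\label{as:re}
There are $\kappa,c>0$ and $t_0$ such that, for each $t\ge t_0$, with probability at least $1-2e^{-ct}$,
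\begin{equation}\label{eq:re}
\|\Phi_tu\|_2^2\ge\kappa^2t\,\|u\|_2^2
\quad\text{for all }u\in\mathcal C:=\{u:\|u_{J^c}\|_1\le3\|u_J\|_1\}.
\end{equation}
\end{assumption}

One may instead define the cone using the $s_0$ largest coordinates of $u$. That cone contains $\mathcal C$, so the resulting assumption is stronger and is also covered.

\begin{theorem}[Regret of SparBL]\label{thm:linear}
Under Assumptions~\ref{as:bounded} and~\ref{as:re}, for every $T\ge1$,
\[
R_T\le C_0\,s_0\sqrt{T\log D}
\]
almost surely, and hence in expectation. In fact, the assumptions imply that $\alpha^*$ is a multiple of $e_0$. Therefore $R_T=0$, and any $C_0\ge0$ will do.
\end{theorem}

The proof is in \S\ref{pf:linear}. In outline, let $b$ be the worst configuration that is evaluated a positive fraction of the time. Posterior draws become accurate on all heavily evaluated configurations. Hence, when the method returns to $b$, nearly all of its past evaluations have true value $f(b)$. The design is then nearly singular in the direction $\alpha^*-f(b)e_0$. This vector lies in $\mathcal C$, so it must be zero.

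The final assertion of the theorem is not an artifact of our method. The vector $u=\alpha^*-\OPT\,e_0$ lies in $\mathcal C$ by \eqref{eq:cone} below, and $\phi(x)^\top u=\Delta(x)\in[0,W]$. Whenever \eqref{eq:re} holds at time $T$, we thus have
\[
WR_T\ge\sum_{t=1}^T\Delta(x_t)^2=\|\Phi_Tu\|_2^2\ge\kappa^2T\|u\|_2^2 .
\]
So under these assumptions, any sublinear regret bound is equivalent to the statement $u=0$.

\section{Nonparametric Surrogate: Gaussian Process with $p$-Median Prior}\label{sec:gp}

\subsection{An Overview of GP-$p$M}

The prior is $GP(m,k)$, where $m$ is the $p$-Median objective and
\[
k(x,x')=\exp\Bigl(\frac1N\sum_{i=1}^N\ell_i\mathbf 1\{x_i=x_i'\}\Bigr)+(\tanh\gamma)^{H(x,x')/2}.
\]
Here $H$ is Hamming distance, and $\ell_i\ge0$ and $\gamma>0$ are fixed. The diagonal is a constant, $k_0:=k(x,x)$. The kernel matrix $\Sigma$ on $\cS$ is positive definite. Indeed, on $\{0,1\}^N$ each term is a tensor product of $2\times2$ matrices, which are positive semidefinite for the first term and positive definite for the second.

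Let $\mu_v$ and $s_v$ be the posterior mean and standard deviation of the global process just before restart $v$. Given $\delta\in(0,1)$, the method chooses the center
\begin{equation}\label{eq:lcb}
c_v\in\argmin_{x\in\cS}\bigl\{\mu_v(x)-\sqrt{\beta_v}\,s_v(x)\bigr\},
\qquad \beta_v=2\log\frac{\pi^2v^2K}{6\delta}.
\end{equation}
It then searches a feasible trust region (FTR), which is a Hamming ball in $\cS$ around $c_v$. The regret $r_v$ is the minimum of $\Delta$ over this region, and $\bar r_V=V^{-1}\sum_{v\le V}r_v$. All we need to know about the region is that
\begin{equation}\label{eq:ftr}
0\le r_v\le\Delta(c_v).
\end{equation}

Following the proof in \citet{hua}, we train the global process on the initial sample and on one new evaluation at each previous center.

\subsection{An Illustrative Example}

The choice of training data matters. Suppose that the global process instead receives an evaluation at the optimum of each FTR, as in the pseudocode of \citet{hua} with a perfect local search. A misleading center may then be chosen forever without being corrected.

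\begin{example}\label{ex:stuck}
Take $N=4$, $p=2$, equal $\ell_i$, and regions of radius $2$. Let $a=(1,1,0,0)$ and $a'=(0,0,1,1)$, with $m(a)<m(a')$, and let $E$ consist of the other four configurations. The FTR around $a$ is $\cS\setminus\{a'\}$. Draw $f$ from $GP(m,k)$. Let $\rho>0$ be the conditional standard deviation of $f(a)$ given the values of $f$ on $E$, and take $\sigma<\rho$.

Fix $e\in E$, and consider the posterior means produced by evaluating $E$ once and then $e$ repeatedly. They are $L^2$-bounded martingales, so they are almost surely bounded. For some $M$, the following event therefore has a probability $q>0$ that does not depend on $\delta$: the initial sample is $E$, these means stay in $[-M,M]$, and $a'$ and $e$ are the unique best and second-best configurations.

While all data lie in $E$, we have $s_v\le\sigma$ on $E$, and symmetry gives
\[
s_v(a)=s_v(a')\ge\rho,\qquad \mu_v(a')-\mu_v(a)=m(a')-m(a)>0 .
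\]
Choose $\delta<q$ so small that $\sqrt{\beta_1}(\rho-\sigma)>2M$. On the event above, induction shows that every center is $a$ and every FTR returns $e$. Thus $\bar r_V=f(e)-f(a')>0$ for all $V$, and no bound tending to zero holds with probability $1-\delta$.
\end{example}

\subsection{Theoretical Results}

\citet{hua} assume that a sample path of the process passes through the local optima of $f$. Their proof uses this in the form that $f$ is a draw from the process, and we state the theorem in that form. The reading in which $f$ is fixed is covered in \S\ref{pf:fixed}.

\begin{theorem}[Regret of GP-$p$M]\label{thm:gp}
Let $f$ be drawn from $GP(m,k)$, and put $C=1/\log(1+\sigma^{-2})$. With probability at least $1-\delta$, simultaneously for all $V\ge1$,
\[
\bar r_V\le\sqrt{8C\beta_V\kappa_V/V},
\qquad\text{where }\ \kappa_V=\frac{\sigma^2+k_0}{2C}\binom Np .
\]
In particular, $\kappa_V=\mathcal O(2^N\log V)$.
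\end{theorem}

The proof, in \S\ref{pf:gp}, looks only at the last time each configuration served as a center. If it has been a center $n$ times, its posterior variance at that moment was $\mathcal O(1/n)$. Since it was nevertheless chosen, its gap is $\mathcal O(\sqrt{\beta_V/n})$.

The original proof takes $\kappa_V$ to be the maximum information gain, while the original statement retains only its order. Our $\kappa_V$ does not depend on $V$. The information gain is at least $\frac12\log(1+Vk_0/\sigma^2)$, so ours is the smaller quantity for large $V$.

\section{Conclusions}\label{sec:end}

Both regret bounds of \citet{hua} follow from elementary facts about repeated evaluations on a finite set. For GP-$p$M, this gives a sharper bound, provided that the global process observes the centers. For SparBL, it gives the stated bound and shows that the compatibility assumption excludes every nonconstant objective. A useful guarantee for SparBL needs a different hypothesis. One candidate is compatibility up to a finite horizon only, which we have not studied.

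\begin{thebibliography}{99}\small

\bibitem[Auer et al.(2002)]{auer}
Auer, P., Cesa-Bianchi, N. \& Fischer, P. (2002), `Finite-time analysis of the multiarmed bandit problem', \emph{Machine Learning} 47, 235--256.

\bibitem[Banerjee et al.(2022)]{banerjee}
Banerjee, D., Ghosh, A., Ray Chowdhury, S. \& Gopalan, A. (2022), `Exploration in linear bandits with rich action sets and its implications for inference', arXiv:2207.11597.

\bibitem[Baptista \& Poloczek(2018)]{baptista}
Baptista, R. \& Poloczek, M. (2018), `Bayesian optimization of combinatorial structures', \emph{ICML}.

\bibitem[Berk(1966)]{berk}
Berk, R. H. (1966), `Limiting behavior of posterior distributions when the model is incorrect', \emph{Annals of Mathematical Statistics} 37, 51--58.

\bibitem[Carvalho et al.(2010)]{carvalho}
Carvalho, C. M., Polson, N. G. \& Scott, J. G. (2010), `The horseshoe estimator for sparse signals', \emph{Biometrika} 97, 465--480.

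\bibitem[Chakraborty et al.(2023)]{chakraborty}
Chakraborty, S., Roy, S. \& Tewari, A. (2023), `Thompson sampling for high-dimensional sparse linear contextual bandits', \emph{ICML}. arXiv:2211.05964.

\bibitem[Esponda et al.(2021)]{esponda}
Esponda, I., Pouzo, D. \& Yamamoto, Y. (2021), `Asymptotic behavior of Bayesian learners with misspecified models', \emph{Journal of Economic Theory} 195. arXiv:1904.08551.

\bibitem[Hua et al.(2025)]{hua}
Hua, C., Swersey, A. J., Xing, W. \& Zhang, Y. (2025), `Optimizing server locations in spatial queues: Parametric and nonparametric Bayesian optimization approaches', arXiv:2505.22249. Assumptions and theorem numbers refer to the version with this title.

\bibitem[Larson(1974)]{larson}
Larson, R. C. (1974), `A hypercube queuing model for facility location and redistricting in urban emergency services', \emph{Computers \& Operations Research} 1, 67--95.

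\bibitem[Lattimore \& Szepesv\'ari(2017)]{lattimore}
Lattimore, T. \& Szepesv\'ari, C. (2017), `The end of optimism? An asymptotic analysis of finite-armed linear bandits', \emph{AISTATS}. arXiv:1610.04491.

\bibitem[Russo \& Van Roy(2014)]{russo}
Russo, D. \& Van Roy, B. (2014), `Learning to optimize via posterior sampling', \emph{Mathematics of Operations Research} 39, 1221--1243.

\bibitem[Schwartz(1965)]{schwartz}
Schwartz, L. (1965), `On Bayes procedures', \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 4, 10--26.

\bibitem[Song \& Liang(2023)]{song}
Song, Q. \& Liang, F. (2023), `Nearly optimal Bayesian shrinkage for high-dimensional regression', \emph{Science China Mathematics} 66, 409--442.

\bibitem[Srinivas et al.(2010)]{srinivas}
Srinivas, N., Krause, A., Kakade, S. \& Seeger, M. (2010), `Gaussian process optimization in the bandit setting: No regret and experimental design', \emph{ICML}.

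\bibitem[Srivastava et al.(2015)]{srivastava}
Srivastava, V., Reverdy, P. \& Leonard, N. E. (2015), `Correlated multiarmed bandit problem: Bayesian algorithms and regret analysis', arXiv:1507.01160.

\bibitem[Wan et al.(2021)]{wan}
Wan, X., Nguyen, V., Ha, H., Ru, B., Lu, C. \& Osborne, M. A. (2021), `Think global and act local: Bayesian optimisation over high-dimensional categorical and mixed search spaces', \emph{ICML}. arXiv:2102.07188.

\bibitem[Williams(1991)]{williams}
Williams, D. (1991), \emph{Probability with Martingales}, Cambridge University Press.

\end{thebibliography}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{pf:linear}

We first check that the posterior exists. Under the prior, $y_0/\nu$ has a density $g$ that does not depend on $\nu$. The normalizing constant of $\Pi_0$ is therefore
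\[
\int_0^\infty\nu^{-2}g(y_0/\nu)\,d\nu\le 1/|y_0|<\infty\quad\text{almost surely.}
\]
So $\Pi_0$ is a probability measure with a positive density on $\mathbb R^D\times(0,\infty)$. By Fubini's theorem, the later posteriors are almost surely proper as well.

Let $w_t(x)$ be the fraction of $x_1,\dots,x_t$ that equal $x$, and define
\[
Q_t(\alpha)=\sum_{x\in\cS}w_t(x)\bigl(f_\alpha(x)-f(x)\bigr)^2 .
\]

\begin{lemma}\label{lem:fit}
Almost surely, $Q_t(\alpha_t)\to0$.
\end{lemma}

\begin{proof}
Let $\varepsilon_i=y_i-f(x_i)$. Let $\bar\varepsilon_t(x)$ be the average of the $\varepsilon_i$ with $1\le i\le t$ and $x_i=x$, or $0$ if there are none. If $x$ is evaluated infinitely often, then $\bar\varepsilon_t(x)\to0$ by the strong law. Otherwise $\bar\varepsilon_t(x)$ is eventually constant and $w_t(x)\to0$. Hence $\eta_t^2:=\sum_xw_t(x)\bar\varepsilon_t(x)^2\to0$ almost surely.

The mean squared residual is
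\[
G_t(\alpha):=\frac1t\sum_{i=1}^t\bigl(y_i-f_\alpha(x_i)\bigr)^2
=\frac1t\sum_{i=1}^t\varepsilon_i^2-2\sum_xw_t(x)\bar\varepsilon_t(x)\bigl(f_\alpha(x)-f(x)\bigr)+Q_t(\alpha).
\]
The first term tends to $\sigma^2$. By Cauchy--Schwarz, the second has absolute value at most $2\eta_t\sqrt{Q_t}\le\eta_t(1+Q_t)$. Thus, almost surely and uniformly in $\alpha$,
\begin{equation}\label{eq:uniform}
G_t(\alpha)=(1+o(1))\bigl(\sigma^2+Q_t(\alpha)\bigr).
\end{equation}

By Bayes' rule, $\Pi_t$ is proportional to $e^{-tL_t/2}\,\Pi_0$, where
\[
L_t(\alpha,\nu)=\log\nu^2+G_t(\alpha)/\nu^2\ \ge\ 1+\log G_t(\alpha).
\]
Fix $\theta>0$, and put $L_*=1+\log\sigma^2$ and $\zeta=\frac14\log(1+\theta/\sigma^2)$. For all large $t$, \eqref{eq:uniform} gives $L_t\ge L_*+3\zeta$ on $\{Q_t\ge\theta\}$. Since $Q_t(\alpha)\le\|\alpha-\alpha^*\|_1^2$, it also gives $L_t\le L_*+\zeta$ on a small fixed neighborhood $U$ of $(\alpha^*,\sigma)$. Therefore
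\[
\Pi_t(Q_t\ge\theta)\le e^{-\zeta t}/\Pi_0(U)\quad\text{for all large }t.
\]

The left side is the probability that $Q_t(\alpha_t)\ge\theta$, given the run before $\alpha_t$ is drawn. L\'evy's form of the Borel--Cantelli lemma \citep[Theorem 12.15]{williams} says that if $A_t\in\mathcal F_t$ and $\sum_t\Pr(A_t\mid\mathcal F_{t-1})<\infty$ almost surely, then almost surely only finitely many $A_t$ occur. Applying it with $\theta=1,\frac12,\frac13,\dots$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By the Borel--Cantelli lemma, \eqref{eq:re} almost surely holds for all large $t$. Fix a run on which this and Lemma~\ref{lem:fit} hold.

Call $x$ \emph{frequent} if $\limsup_t w_t(x)>0$. Some configuration is frequent, because $\cS$ is finite. Among the frequent ones, choose $b$ with the largest value of $f$. The weight $w_t(b)$ rises only when $b$ is evaluated, and then by at most $1/t$. So there is an infinite sequence of times $t$ with $x_{t+1}=b$ along which $w_t(b)$ stays bounded away from zero. Pass to a subsequence on which $w_t\to w$, so that $w(b)>0$. All limits below are along this subsequence.

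Suppose that $w(a)>0$. Then $a$ is frequent, so $f(a)\le f(b)$. Lemma~\ref{lem:fit} gives $f_{\alpha_t}(a)\to f(a)$ and $f_{\alpha_t}(b)\to f(b)$, while \eqref{eq:ts} gives $f_{\alpha_t}(b)\le f_{\alpha_t}(a)$. Hence $f(a)=f(b)$. For $u=\alpha^*-f(b)e_0$, it follows that
\[
\frac1t\|\Phi_tu\|_2^2=\sum_{x\in\cS}w_t(x)\bigl(f(x)-f(b)\bigr)^2\longrightarrow0 .
\]

It remains to observe that
\begin{equation}\label{eq:cone}
\alpha^*-f(x)e_0\in\mathcal C\quad\text{for every }x\in\cS .
\end{equation}
If $J$ contains the intercept, this vector vanishes outside $J$. If not, it agrees with $\alpha^*$ on $J$, and its $\ell_1$ norm outside $J$ is $|f(x)|\le\|\alpha^*\|_1$. In either case it lies in $\mathcal C$.

Now \eqref{eq:re} forces $u=0$. Thus $\alpha^*=f(b)e_0$, every configuration is optimal, and $R_T=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gp}}\label{pf:gp}

\begin{proof}
Each center is chosen from earlier training data. Given the data before restart $v$, the value $f(x)$ therefore has law $\mathcal N(\mu_v(x),s_v(x)^2)$. The Gaussian tail bound shows that
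\begin{equation}\label{eq:conf}
|f(x)-\mu_v(x)|\le\sqrt{\beta_v}\,s_v(x)
\end{equation}
fails with probability at most $e^{-\beta_v/2}=6\delta/(\pi^2v^2K)$. By a union bound, \eqref{eq:conf} holds for all $x$ and $v$ with probability at least $1-\delta$. On that event, if $x^*$ is optimal, \eqref{eq:lcb} gives
\begin{equation}\label{eq:gap}
f(c_v)-2\sqrt{\beta_v}\,s_v(c_v)
\le\mu_v(c_v)-\sqrt{\beta_v}\,s_v(c_v)
\le\mu_v(x^*)-\sqrt{\beta_v}\,s_v(x^*)\le\OPT .
\end{equation}

The variance $s_v(x)^2$ depends only on the evaluation points. With those points held fixed, it is the least mean squared error of an affine predictor of $f(x)$. The predictor $m(x)$ has error $k_0$, and the average of $j\ge1$ evaluations at $x$ has error $\sigma^2/j$. So if the data contain at least $j\ge0$ evaluations at $x$, then
\begin{equation}\label{eq:var}
(j+1)\,s_v(x)^2\le\sigma^2+k_0 .
\end{equation}

Let $n(x)$ count the restarts $v\le V$ with $c_v=x$. If $n(x)\ge1$, apply \eqref{eq:gap} and \eqref{eq:var} at the last of them, with $j=n(x)-1$. Since $\beta_v\le\beta_V$, we obtain
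\begin{equation}\label{eq:count}
n(x)\,\Delta(x)^2\le4\beta_V(\sigma^2+k_0).
\end{equation}
By Cauchy--Schwarz, \eqref{eq:ftr} and \eqref{eq:count},
\[
V\bar r_V^{\,2}\le\sum_{v=1}^Vr_v^2\le\sum_{x\in\cS}n(x)\Delta(x)^2\le4\beta_V(\sigma^2+k_0)K=8C\beta_V\kappa_V .\qedhere
\]
\end{proof}

On the same event, \eqref{eq:count} shows that each suboptimal configuration is a center only $\mathcal O(\log V)$ times, with a constant depending on its gap. Hence $\sum_{v\le V}r_v=\mathcal O(\log V)$, and an optimal configuration becomes a center after finitely many restarts.

\subsection{Extension to a Fixed Objective}\label{pf:fixed}

This subsection is not used above. It shows that the bound of Theorem~\ref{thm:gp} also holds for every fixed $f:\cS\to\mathbb R$, with $\kappa_V$ still independent of $V$ but now depending on $f$ and $\delta$.

Before restart $v$, let $j(x)$ be the number of training evaluations at $x$, and let $z(x)$ be the sum of their noises. The posterior precision is $\Lambda=\Sigma^{-1}+\sigma^{-2}\operatorname{diag}(j)$. We have $s_v(x)^2=(\Lambda^{-1})_{xx}$ and
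\[
\mu_v-f=\Lambda^{-1}\bigl(\Sigma^{-1}(m-f)+\sigma^{-2}z\bigr).
\]
The matrix $\Lambda$ dominates each of its two summands. Cauchy--Schwarz in the inner product defined by $\Lambda^{-1}$ therefore gives
\[
|\mu_v(x)-f(x)|\le s_v(x)\Biggl(\bigl\|\Sigma^{-1/2}(m-f)\bigr\|_2+\frac1\sigma\Bigl(\sum_{x':\,j(x')>0}\frac{z(x')^2}{j(x')}\Bigr)^{1/2}\Biggr).
\]
By the law of the iterated logarithm, the factor in parentheses is almost surely $\mathcal O(\sqrt{\log\log v})$, so it is eventually smaller than $\sqrt{\beta_v}$. Hence there is a deterministic $v_0$ such that, with probability at least $1-\delta$, \eqref{eq:conf} holds for all $x$ and all $v\ge v_0$.

On this event, \eqref{eq:count} holds for each $x$ whose last visit up to $V$ is at or after $v_0$. The other configurations contribute at most $v_0\max_x\Delta(x)^2$ to $\sum_xn(x)\Delta(x)^2$. Adding $v_0\max_x\Delta(x)^2/(8C\beta_1)$ to $\kappa_V$ absorbs this term.

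\end{document}
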